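# On the Capacity of Typical Noisy Nanopore Channels with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the noisy nanopore channel (NNC) when the number $\tau$ of bases inside the pore is large. Rameshwar and Weinberger (2025) showed that under erasure noise the capacity tends to its noise-free value $1$, and asked about general noise. We answer this question for typical pores, in which current levels are assigned to $\tau$-mers at random, allowing any duplication law of bounded mean. We first treat general memoryless noise, which may vary with $\tau$. We show that uniform inputs have information rate $1-1/\omega(\tau)$, up to a mean error $O(\tau^{-1/4}\ln\tau)$, where $\omega$ solves a scalar renewal equation. Next, for a fixed level distribution and fixed noise with bounded information per level, we determine the exact limit of the capacity, as a max–min expression in which $\tau$-mers no longer appear. The limit is $1$ if and only if i.i.d. levels convey at least one base of information per level. Finally, for i.i.d. pores, we show that this threshold also governs the recovery of an uncoded random strand with a known prefix, of length up to a small exponential in $\tau$. Above it, a polynomial-time decoder recovers all but a logarithmic suffix from one read. Below it, every decoder fails.

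## I. Introduction

Synthetic DNA is a dense and durable storage medium [1], and its information-theoretic limits have been studied extensively [2]. Nanopore sequencers [3] are an attractive way to read it. A strand is pulled through a pore, and the device samples an electric current whose level depends on the $\tau$ bases (the *$\tau$-mer*) inside the pore. Each level is held for a random number of samples, and each sample is noisy.

Several models of this process have been proposed. Mao, Diggavi and Kannan [4] bounded the capacity of a model with skipped levels. Hulett, Chandak and Wootters [5] studied a deterministic model and found the capacity of the best table of levels. Their computations for $\tau=2$ suggested that a random table is closer to the best one than to the worst. McBain, Viterbo and Saunderson [6], [7] introduced the *noisy nanopore channel* (NNC) and proved a coding theorem for Markov inputs. Later work gave achievable rates on sequencing data [8], and a lower bound for geometric duplications with Gaussian noise [9].

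Long memory matters in practice: $\tau$ is about $10$ for recent pores, and $49$ in the Scrappie simulator [8]. Since the number of states is exponential in $\tau$, direct estimation of information rates becomes prohibitive [9]. The work closest to ours is that of Rameshwar and Weinberger [10]. They showed that with erasure noise the capacity tends to $1$ as $\tau\to\infty$, and left general noise open.

Erasures are special, because an unerased sample names its $\tau$-mer. In a physical pore, exponentially many $\tau$-mers share a bounded range of currents, and a sample carries only a bounded amount of information. Moreover, some assumption on the table of levels is needed. A table that never distinguishes $\mathsf A$ from $\mathsf C$, or $\mathsf G$ from $\mathsf T$, has capacity at most $1/2$ for every $\tau$ [5]. We therefore consider *typical* tables: either the levels are drawn independently from a distribution $\mu$, or a given table is randomly shuffled. We make no claim about any particular measured pore.

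Our first result gives the information rate of uniform inputs for general noise and duplications. Its error bound depends only on $\tau$ and the mean number of samples per level. The rate is the throughput of a buffer of size $\tau$, which is filled by incoming bases and emptied by information from the samples.

Our second result is the limit of the capacity itself, when $\mu$ and the noise are fixed and the information per level is bounded, as for Gaussian noise with bounded levels:
$$
\lim_{L\to\infty}\frac1L\,\sup_{P}\,\min\big\{I(P),\;L-D(P\|\mu^L)\big\}.
$$
Here $P$ is a distribution on $L$ levels, and $I(P)$ is the information that they convey through the duplications and noise. The $L$th term is within $O(\ln L/L)$ of the limit, and the first term is exact for constant dwell times. Thus the only effect of the intersymbol interference is to charge the encoder a divergence for changing the statistics of the levels. It follows that the full rate $1$ is attained at a constant level of Gaussian noise, and that random tables are asymptotically optimal in the model of [5].

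Our third result concerns uncoded random strands with a known prefix, read through an i.i.d. pore. The threshold for full capacity is also the threshold for recovering such a strand, and it is attained by a decoder that does not search the state space.

Several of our tools have earlier sources. We view the pore as a random trellis code [12], although it is time-invariant and is not chosen by the encoder. The buffer is a form of the information debt used for streaming erasure codes [14], [15]. Its overflow is an upward truncated variation [16], and its overflow rate in continuous time is a known scale-function identity [17], which we rederive. Our shaping scheme is a likelihood encoder [18], and the parsing in our converse is in the spirit of Ziv and Lempel [19]. Revealing block boundaries goes back to Dobrushin [11], and tree search under synchronization errors to Gallager [13].

## II. Notation and Preliminaries

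### A. Notation

The bases form an alphabet $\mathcal X$ of size $q\ge2$. The function $\log$ and all information measures are to base $q$, so that the noise-free rate is $1$. We write $\ln$ for the natural logarithm, $[n]=\{1,\dots,n\}$, and $u^{\pm}=\max\{\pm u,0\}$. The length of a word $y$ is $|y|$, and $\mu^L$ is the $L$-fold product of $\mu$.

### B. Channel Model

A *pore* is a table $f:\mathcal X^\tau\to\mathcal A$, where $\mathcal A$ is a set of *levels*. A strand $x\in\mathcal X^{n+\tau-1}$ presents the $\tau$-mer $s_t=s_t(x)=(x_t,\dots,x_{t+\tau-1})$ at each *time* $t\in[n]$.

A *read channel* $V$ assigns to each level a distribution on finite words over an alphabet $\mathcal Y$. At time $t$ a word is drawn from $V(\cdot|f(s_t))$, independently of other times. The *read* $Y$ is the concatenation of these words, without separators.

In an NNC, the word consists of $K\sim P_K$ independent outputs of a memoryless channel $W$. The model of [6] has real levels and Gaussian $W$. The model of [10] has $\mathcal A=\mathcal X^\tau$, with $f$ the identity. We also allow empty words (skips) and level-dependent dwell times.

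Throughout, $\mathcal A$ and $\mathcal Y$ are standard Borel, and the mean word length is at most $\kappa$ for every level, where $\kappa\ge1$. We also assume that the laws $V(\cdot|a)$ have densities with respect to a common probability measure. This is automatic when $\mathcal A$ is finite.

For $a\in\mathcal A^L$, let $V_L(\cdot|a)$ be the law of the concatenation of the $L$ words, and let $v(y|a)$ be its density. For a distribution $P$ on $\mathcal A^L$, let $I(P)$ be the mutual information across $V_L$ with input $P$. The length of the concatenation has mean at most $\kappa L$, so its entropy is at most
$$\delta_L:=\log\big(e(1+\kappa L)\big).$$

### C. Channel Capacity

Let $C_n(f)$ be the maximum of $I(X;Y)$ over random strands $X\in\mathcal X^{n+\tau-1}$, and let $R_n(f)$ be its value for uniform $X$. The *capacity* and the *uniform rate* are
$$C(f)=\lim_{n\to\infty}C_n(f)/n,\qquad R(f)=\lim_{n\to\infty}R_n(f)/n.$$

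**Lemma II.1.** *Both limits exist. For every $n$,*
$$0\le C_n(f)/n-C(f)\le(\tau+2\delta_{n+\tau})/n,$$
*and the same holds for $R$.*

*Proof.* Revealing where the output of the first $n$ times ends gives $C_{n+n'}\le C_n+C_{n'}$. Hence the limit exists and equals $\inf_nC_n/n$.

Now concatenate $k$ independent optimal strands. Their individual reads can be extracted from the long read once $2k$ lengths are known, each of entropy at most $\delta_{n+\tau}$. Thus $C\ge(C_n-2\delta_{n+\tau})/(n+\tau-1)$, and the claim follows from $C_n\le n+\tau-1$. The proof for $R$ is identical. ∎

As usual [11], $C(f)$ is also the operational capacity: one codes randomly over such concatenations and lets the decoder try all positions of the boundaries. The ergodic-capacity of [7], [10], which allows only Markov chains of $\tau$-mers, lies between $R(f)$ and $C(f)$.

### D. Random Pores

A *random pore $F$ with level distribution $\mu$* is one of the following.

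- An *i.i.d. pore*: the levels $F(s)$ are independent with law $\mu$.
- A *shuffled pore*: $F=f_0\circ\Pi$, where $f_0$ is any table with empirical distribution $\mu$, and $\Pi$ is a uniform permutation of $\mathcal X^\tau$.

The pore is drawn once and is known to the encoder and the decoder. All entropies and informations are computed for the realized pore, and so are random variables.

Let $\tau$ exceed an absolute constant. For any $k\le2\tau^3$ distinct $\tau$-mers, the joint law of their levels satisfies
$$\mathrm{Law}\le(1+\gamma)\,\mu^k,\qquad\gamma:=8\tau^6q^{-\tau}.\tag{1}$$
Indeed, $\Pi$ sends them to any given tuple with probability at most $(q^\tau-k)^{-k}$. In particular, the law is within total variation distance $\gamma$ of $\mu^k$.

If $\mu$ is fixed and finitely supported, a shuffled pore also satisfies
$$\mathrm{Law}\ge(1-o(1))\,\mu^k,\tag{2}$$
since each successive level equals $a$ with conditional probability at least $\mu(a)-kq^{-\tau}$. Both bounds are trivial for i.i.d. pores.

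### E. Organization of the Paper

Section III determines the uniform rate for general noise. Section IV determines the limiting capacity for fixed noise. Section V presents the decoder for uncoded strands. Two auxiliary lemmas are proved in the appendices.

## III. Information Rates Over NNCs with General Noise for Long $\tau$-mer Lengths

In this section $q$, $\mu$ and $V$ may all depend on $\tau$. Outside Example III.1, the constants in $O(\cdot)$ are absolute.

For a block length $L$, draw $a\sim\mu^L$ and $y\sim V_L(\cdot|a)$, and let
$$\Lambda=\log\frac{v(y|a)}{Q(y)},\qquad Q(y)=\int v(y|a')\,\mu^L(da').\tag{3}$$
This is the information density of $L$ independent levels, and does not involve $\tau$-mers. Let $\omega$ be the locally bounded solution of the renewal equation
$$\omega(z)=1+\frac1L\int_0^z\Pr[\Lambda>u]\,\omega(z-u)\,du,\qquad z\ge0.\tag{4}$$
The kernel is bounded, so iteration gives a unique solution. It is continuous, nondecreasing and at least $1$.

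**Theorem III.1.** *There is an absolute constant $c$ such that, for every $\tau\ge2$, every read channel as in Section II-B, and every i.i.d. or shuffled pore $F$,*
$$\mathbb E\left|R(F)-\Big(1-\frac1{\omega(\tau)}\Big)\right|\le\frac{c\,\ln(\kappa\tau)}{\tau^{1/4}},$$
*where $\omega$ is defined with $L=\lceil\tau^{1/4}\rceil$.*

*Remark.* Each new base adds one unit to a backlog of undetermined symbols, and each block of samples removes $\Lambda$ units. The backlog cannot become negative. It also cannot exceed $\tau$, since a base that has left the pore affects no further sample. The quantity $1/\omega(\tau)$ is the rate at which this buffer overflows.

Taking $f_0$ to be the identity, the theorem covers every memoryless channel on $\tau$-mers, as in [10], after a random relabeling of its inputs.

**Corollary III.1.** *For any sequence of read channels with bounded $\kappa$ and any sequence of random pores, $R(F)\to1$ in probability if and only if $\omega(\tau)\to\infty$.*

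**Example III.1 (Rare, informative samples).** Fix $\alpha\in(0,1]$, $\theta>0$, and a duplication law with finite positive mean. Let $\mu$ be uniform on $q^{\lceil\alpha\tau\rceil}$ levels. Each sample shows its level with probability $\theta/\tau$, and is erased otherwise. Put $\zeta=\theta\,\mathbb E[K]$.

If a whole block is erased, then $\Lambda=0$. Exactly one sample survives with probability $(1+o(1))\zeta L/\tau$. In that case $\lceil\alpha\tau\rceil-\Lambda$ is nonnegative with mean at most $\log L$, since the sample shows one of the $L$ levels. Two or more samples survive with probability $o(L/\tau)$.

Hence $(\tau/L)\Pr[\Lambda>\tau u]$ converges boundedly to $\zeta\,\mathbf 1\{u<\alpha\}$ for almost every $u>0$. Rescaling (4) and solving the limiting equation gives
$$R(F)\to1-\Bigg(\sum_{j=0}^{\lfloor1/\alpha\rfloor}\frac{(-\zeta(1-j\alpha))^j}{j!}\,e^{\zeta(1-j\alpha)}\Bigg)^{-1}.$$
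For $\alpha=1$ and a bijective table, this is the erasure NNC of [10], whose rate is unaffected by shuffling. The limit is then $1-e^{-\zeta}$. Letting $\theta\to\infty$ recovers the limit $1$ for any fixed erasure probability below $1$.

We now turn to the proof. Assume that $\tau$ exceeds an absolute constant, fix any $L\le\tau$, and set
$$m=\tau^2,\qquad n=Lm.$$
Divide the times into $m$ consecutive *blocks* of length $L$. Let $a_k(x)\in\mathcal A^L$ be the levels in block $k$, and let $\mathbf Y=(Y_1,\dots,Y_m)$ be the read with its block boundaries marked. For any input,
$$0\le I(X;\mathbf Y)-I(X;Y)\le m\delta_L.\tag{5}$$

### A. The Overflow Functional and Synchronous Sets

For a finite real sequence $\xi$, define
$$M(\xi)=\max\sum_{i=1}^j\Big(\sum_{k\in J_i}\xi_k-\tau\Big),\tag{6}$$
where the maximum is over all $j\ge0$ and all families of disjoint index intervals $J_1,\dots,J_j$. In particular, $M\ge0$. The following lemma is proved in Appendix A.

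**Lemma III.1.** *Let $\Lambda_1,\Lambda_2,\dots$ be independent copies of any real random variable $\Lambda$ with $\mathbb E[q^{-\Lambda}]\le1$. Put $\overline M=\mathbb E\,M(L-\Lambda_1,\dots,L-\Lambda_m)$.*

*(a) We have $\mathbb E[\Lambda^-]\le1$ and $\overline M\le2n$. A maximizing family has at most $2n/\tau$ intervals on average.*

*(b) With $\omega$ as in (4), $\;|\overline M/n-1/\omega(\tau)|=O\big((L/\tau)^{1/3}+1/L\big)$.*

*(c) If $L$ and the law of $\Lambda$ are fixed and $\mathbb E|\Lambda|<\infty$, then $\overline M/n\to(1-\mathbb E[\Lambda]/L)^+$ as $\tau\to\infty$.*

Since one table is used at all times, two strands may share a level at different times. We remove this dependence as follows. Call a set $\mathcal C$ of strands *synchronous* if $s_t(x)=s_{t'}(x')$ implies $t=t'$, for all $x,x'\in\mathcal C$, including $x=x'$.

Let $r=\lceil8\log\tau\rceil$, and let $\mathcal G$ be the set of strands in which no substring of length $r$ occurs twice. Divide the base positions into stretches of length $\lfloor\tau/2\rfloor$, and call the first $r$ positions of each stretch a *marker*. Any $u$ consecutive positions include at most $\eta u+2r$ marker positions, where $\eta=r/\lfloor\tau/2\rfloor$.

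**Lemma III.2.** *A uniform strand lies in $\mathcal G$ with probability at least $1-2\tau^{-2}$. The strands in $\mathcal G$ with any prescribed bases at the marker positions form a synchronous set.*

*Proof.* Two substrings of length $r$ at different positions agree with probability $q^{-r}$, even if they overlap. There are at most $2\tau^6$ pairs, which gives the first claim.

Next, suppose that $s_t(x)=s_{t'}(x')$. The $\tau$-mer $s_t(x)$ contains a whole marker, starting at some position $i$. The contents of this marker occur in $x'$ both at $i$ and at $i+t'-t$. Hence $t=t'$. ∎

### B. Bounds on the Equivocation

We state the upper bound for weighted inputs, which are needed in Section IV. Let $P$ have density $\rho$ with respect to $\mu^L$, and let $Q_P$ be its output density. Let $\overline M_\rho$ be the quantity in Lemma III.1 for
$$\Lambda=\log\frac{\rho(a)v(y|a)}{Q_P(y)},\qquad a\sim P,\quad y\sim V_L(\cdot|a).$$
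This variable satisfies $\mathbb E[q^{-\Lambda}]\le1$, and its mean is $D(P\|\mu^L)+I(P)$. For $\rho\equiv1$ it is the variable in (3), and we write $\overline M_1$.

For a nonempty set $\mathcal C$ of strands, put
$$\rho(x)=\prod_{k=1}^m\rho(a_k(x)),\qquad Z=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\rho(x).\tag{7}$$

**Lemma III.3.** *Let $\mathcal C$ be synchronous. When $Z>0$, let $X\in\mathcal C$ have distribution $\rho(x)/(|\mathcal C|Z)$. Then*
$$\mathbb E\big[Z\,H(X|\mathbf Y)\big]\le(1+\gamma)\overline M_\rho+O\big(n(L+\ln\tau)/\tau\big).$$

*Proof.* Write $w_k(x)=\rho(a_k(x))\,v(y_k|a_k(x))$ and $w(x)=\prod_kw_k(x)$. Let $\mathbb M$ be the measure on triples $(F,x,\mathbf y)$ in which $F$ is the random pore, $x$ is uniform on $\mathcal C$, and $\mathbf y$ has the unnormalized density $w(x)$. By (1), its mass is at most $1+\gamma\le2$. Bayes' rule gives
$$\mathbb E\big[Z\,H(X|\mathbf Y)\big]=\int\log\sum_{x'\in\mathcal C}\frac{w(x')}{w(x)}\,d\mathbb M.\tag{8}$$
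Put $\Lambda_k=\log(w_k(x)/Q_P(y_k))$ and $M=M(L-\Lambda_1,\dots,L-\Lambda_m)$. Since $M\ge0$, (1) gives $\int M\,d\mathbb M\le(1+\gamma)\overline M_\rho$.

We first count competitors. Fix $x$. The *pattern* of $x'$ is $N=\{t:s_t(x')\ne s_t(x)\}$. Suppose that it consists of $j$ maximal intervals.

A maximal interval $[u,u']$ of the complement of $N$ forces the strands to agree at positions $u,\dots,u'+\tau-1$. Two such ranges of positions can neither overlap nor be adjacent, since all times between them would then lie outside $N$. Therefore every interval of $N$ that does not touch an end of $[n]$ has length at least $\tau$. So $j\le n/\tau+2$, and there are at most $(n+1)^{2(n/\tau+2)}$ patterns.

The strands agree in at least $n-|N|+(j-1)(\tau-1)$ positions determined by $N$. Hence the number $c_N$ of strands with pattern $N$ satisfies
$$\log c_N\le|N|-(j-2)(\tau-1).$$
Let $N^\circ$ be the set of blocks contained in $N$. Each interval of $N$ consists of an interval of blocks, possibly empty, and fewer than $2L$ other times. By (6),
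$$\log c_N-\sum_{k\in N^\circ}\Lambda_k\le M+E,\qquad E:=(2L+1)(n/\tau+2)+2\tau.\tag{9}$$

We next average over the pore. For fixed $x,x'\in\mathcal C$, we claim that
$$\mathbb E\int w(x')\,q^{\sum_{k\in N^\circ}\Lambda_k}\,d\mathbf y\le1+\gamma.\tag{10}$$
At most $2n$ levels are involved, so by (1) it suffices to obtain the bound $1$ for independent levels. As $\mathcal C$ is synchronous, different blocks involve different $\tau$-mers, and the expression factors over blocks. A block outside $N^\circ$ contributes $\mathbb E\int w_k(x')\,dy_k=1$. For $k\in N^\circ$, the vectors $a_k(x)$ and $a_k(x')$ are independent, so the block contributes
$$\int\frac{\mathbb E[w_k(x')]\;\mathbb E[w_k(x)]}{Q_P(y_k)}\,dy_k=\int Q_P(y_k)\,dy_k=1.$$
This proves (10).

Finally, let $T=q^{-M-E}\sum_{x'}w(x')/w(x)$. By (9) and (10), each pattern contributes at most $2$ to $\int T\,d\mathbb M$. Jensen's inequality gives
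$$\int\log T\,d\mathbb M\le2\log\Big(1+\int T\,d\mathbb M\Big)=O(n\ln\tau/\tau).$$
The integrand in (8) equals $M+E+\log T$, and the lemma follows. ∎

The next lemma gives a matching lower bound for uniform inputs.

**Lemma III.4.** *For uniform $X$, we have $\mathbb E\big[(\overline M_1-H(X|\mathbf Y))^+\big]=O(n\ln\tau/\tau)$.*

*Proof.* First fix the pore, and put $\Lambda_k=\log(v(Y_k|a_k(X))/Q(Y_k))$. Let $\widetilde M$ be the functional (6) of $(L-\Lambda_k)_{k\le m}$, with the penalty $\tau$ raised to $\tau+2\log m$.

Consider a family $\mathcal J$ of disjoint block intervals $J_1,\dots,J_j$, with union $J$. Let $U$ be the set of positions that occur only in $\tau$-mers of these blocks. Then $|U|\ge\sum_i(L|J_i|-\tau)$. Let $Q_{\mathcal J}$ be the conditional density of $(Y_k)_{k\in J}$ given the bases outside $U$, evaluated at the observed values. The variable $T_{\mathcal J}=\prod_{k\in J}Q(Y_k)/Q_{\mathcal J}$ has mean at most $1$.

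The other blocks do not depend on $X_U$. Therefore, when the $\Lambda_k$ with $k\in J$ are finite,
$$P(X|\mathbf Y)\le P(X_U|X_{U^c},\mathbf Y)=q^{-|U|+\sum_{k\in J}\Lambda_k}\,T_{\mathcal J}.$$
There are at most $m^{2j}/j!$ families of $j$ intervals, so $T=\sum_{\mathcal J}m^{-2j}T_{\mathcal J}$ has mean at most $e$. Using the family that attains $\widetilde M$, we get $-\log P(X|\mathbf Y)\ge\widetilde M-\log T$. Hence
$$H(X|\mathbf Y)\ge\Phi-\log e,\qquad\Phi:=\mathbb E[\widetilde M\mid F].$$

It remains to control $\Phi$. Let $\varphi(a)$ be the conditional mean of $\widetilde M$ given the $n$ levels $a$ of the strand. Then $\Phi$ is the average of $\varphi$ over all strands. We have $0\le\varphi\le2n$, since $\mathbb E[q^{-\Lambda_k}|a]\le1$, and hence $\mathbb E[\Lambda_k^-|a]\le1$, for every $a$. Let $\bar\varphi$ be the mean of $\varphi$ under $\mu^n$.

Two independent uniform strands have $2n$ distinct $\tau$-mers, except with probability at most $2n^2q^{-\tau}$. So (1) gives
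$$\mathbb E(\Phi-\bar\varphi)^2\le8n^2(\gamma+2n^2q^{-\tau})=O(1).$$
By Lemma III.1(a), $\bar\varphi\ge\overline M_1-(2\log m)(2n/\tau)$. This completes the proof. ∎

### C. Proof of Theorem III.1

**Proposition III.1.** *For every $L\le\tau$,*
$$\mathbb E\,\big|R(F)-(1-\overline M_1/n)\big|=O\Big(\frac{\delta_L}L+\frac{L+\ln\tau}\tau\Big).$$

*Proof.* Let $X$ be uniform, and write $H=H(X|\mathbf Y)$. Revealing the markers and whether $X\in\mathcal G$ reduces $H$ by $O(n\ln\tau/\tau)$ at most. By Lemma III.2, the case $X\notin\mathcal G$ contributes $O(n/\tau^2)$. In the other case, $X$ is conditionally uniform on a synchronous set.

Lemma III.3 with $\rho\equiv1$ therefore gives
$$\mathbb E[H]\le\overline M_1+O\big(n(L+\ln\tau)/\tau\big).$$
Since $|H-\overline M_1|=(H-\overline M_1)+2(\overline M_1-H)^+$, Lemma III.4 bounds $\mathbb E|H-\overline M_1|$ by the same error term. Now use $I(X;\mathbf Y)=n+\tau-1-H$, together with (5) and Lemma II.1. ∎

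*Proof of Theorem III.1.* Combine Proposition III.1 with Lemma III.1(b), taking $L=\lceil\tau^{1/4}\rceil$. Bounded values of $\tau$ are covered by enlarging $c$. ∎

## IV. Capacity of NNCs with Fixed Noise for Long $\tau$-mer Lengths

We now fix $q$, $\mu$ and $V$, and let $\tau\to\infty$. Constants may depend on the fixed quantities. We assume that the information per level is bounded: for some distribution $Q_0$ on words,
$$B:=\sup_aD\big(V(\cdot|a)\,\|\,Q_0\big)<\infty.\tag{11}$$
This holds whenever $\mathcal A$ is finite, and for Gaussian noise with bounded levels. If $Q_0^{(L)}$ is the law of $L$ concatenated independent $Q_0$-words, then $D(V_L(\cdot|a)\|Q_0^{(L)})\le LB$. In particular, $I(P)\le LB$.

Write $D(P)=D(P\|\mu^L)$, and define
$$\Psi_L=\frac1L\sup_P\min\{I(P),\,L-D(P)\},\qquad\Psi=\inf_L\Psi_L,\qquad I_\mu=\lim_{L\to\infty}\frac{I(\mu^L)}L.$$
By subadditivity, the last limit exists and equals the infimum of its terms.

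**Theorem IV.1.** *Fix $\mu$ and a read channel satisfying (11). Let $F$ be an i.i.d. pore, or a shuffled pore whose empirical distribution is the fixed, finitely supported $\mu$. Then, in probability as $\tau\to\infty$,*
$$C(F)\to\Psi,\qquad R(F)\to\min\{1,I_\mu\}.$$
*For every $L$ we have $\Psi_L-\delta_L/L\le\Psi\le\Psi_L$. Moreover, $\Psi=1$ if and only if $I_\mu\ge1$.*

*Remark.* The ergodic-capacity of [10] lies between $R(F)$ and $C(F)$. Hence it too tends to $1$ if and only if $I_\mu\ge1$.

**Corollary IV.1.** *Under the assumptions of Theorem IV.1:*

*(a) If all words have the same length, then $\Psi=\Psi_1$, a single-letter formula.*

*(b) If $\mu$ is uniform on $\mathcal A$ and $|\mathcal A|\le q$, then $\Psi=\lim_L\sup_PI(P)/L$. This is the capacity of the read channel with unconstrained levels, which no pore can exceed.*

*(c) With no noise or duplications, a uniformly random balanced table with $b$ levels has capacity tending to $\min\{1,\log b\}$, the best-case value found in [5].*

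*Proof.* In (a), the boundaries are known, so product distributions give $\Psi_L\ge\Psi_1$. In (b), $L-D(P)=L-L\log|\mathcal A|+H(P)\ge I(P)$. In (c), use (a) with $P=\mu$, and note that $I(P)\le\log b$ for all $P$. ∎

Part (b) includes the deletion channel as a read channel. So a closed form for $\Psi$ in general would also give the capacity of that channel.

**Example IV.1 (Gaussian noise).** Let $\mu$ be uniform on $[0,1]$, let the noise have variance $\sigma^2$, and let $K\ge1$ have finite mean. Revealing the dwell times and estimating each level by its sample mean gives
$$I_\mu\ge\tfrac12\,\mathbb E\log\frac K{2\pi e\sigma^2}-H(K).$$
Thus $C(F)\to1$ whenever $2\pi e\sigma^2\le q^{\mathbb E\log K-2H(K)-2}$. This condition does not involve $\tau$, although neighboring levels are typically about $q^{-\tau}$ apart.

**Example IV.2 (Gain from shaping).** Let $q=4$, with no noise or duplications, and two levels of probabilities $\beta$ and $1-\beta$. By Corollary IV.1(a), the capacity tends to a full bit per base exactly when $\beta(1-\beta)\ge1/16$. This holds at $\beta=0.07$, where uniform inputs achieve only about $0.37$ bits per base.

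We prove the two bounds on $C(F)$ separately.

### A. Achievability

**Proposition IV.1.** *For every $L_0$, we have $\liminf_{\tau\to\infty}\mathbb E\,C(F)\ge\Psi_{L_0}-\delta_{L_0}/L_0$.*

*Proof.* It suffices to consider distributions $P_0$ on $\mathcal A^{L_0}$ with $D(P_0)<L_0$. Fix one, and take $\epsilon>0$ such that $\Delta:=D(P_0)/L_0+\epsilon<1$.

We first make the density nearly flat. Let $L=kL_0$. Let $P$ be $P_0^k$ conditioned on its log-density with respect to $\mu^L$ being within $\epsilon L/2$ of $kD(P_0)$. The conditioning event has probability $1-p_k$, where $p_k\to0$. Revealing boundaries, and then the indicator of this event, gives
$$k\big(I(P_0)-\delta_{L_0}\big)\le I(P_0^k)\le1+I(P)+p_kLB.$$
So we can fix $k$ large enough that the density $\rho$ of $P$ satisfies
$$\rho\le q^{L\Delta},\qquad\frac{D(P)}L\ge\Delta-2\epsilon,\qquad\frac{I(P)}L\ge\frac{I(P_0)-\delta_{L_0}}{L_0}-\epsilon,\qquad\frac{\delta_L}L\le\epsilon.\tag{12}$$

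Let $n=L\tau^2$, as before. By Lemma III.2, there is a choice of marker bases for which at least half of the strands with those markers lie in $\mathcal G$. Let $\mathcal C$ be the resulting synchronous set, so that $\log|\mathcal C|=n-o(n)$. We use the input of Lemma III.3.

We claim that $Z$ in (7) satisfies $\mathbb E(Z-1)^2\to0$. By (1) and (2), $\mathbb EZ\to1$. For $x,x'\in\mathcal C$, call a time $t$ *shared* if $s_t(x)=s_t(x')$. In each block containing a shared time, bound $\rho(a_k(x'))$ by $q^{L\Delta}$. For independent levels, the remaining factors of $\rho(x)\rho(x')$ are independent with mean $1$. So if the shared times form maximal intervals of lengths $\ell_1,\dots,\ell_j$, then
$$\mathbb E[\rho(x)\rho(x')]\le(1+\gamma)\prod_{i=1}^jq^{\Delta(\ell_i+2L)}.$$

These intervals force agreement on disjoint ranges of $\ell_i+\tau-1$ positions. For fixed $x$, the fraction of $x'\in\mathcal C$ with these shared times is therefore at most
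$$2\prod_{i=1}^jq^{-(1-\eta)(\ell_i+\tau-1)+2r}.$$
For large $\tau$ we have $\Delta\le1-\eta$, and the two factors belonging to one interval have product at most $q^{-\tau/2}$. Each interval can be placed in at most $n^2$ ways. Pairs with no shared time contribute at most $1+\gamma$, so
$$\mathbb EZ^2\le(1+\gamma)\Big(1+2\sum_{j\ge1}(n^2q^{-\tau/2})^j\Big)\to1.$$
This proves the claim.

Since $\rho(x)\le q^{n\Delta}$, we have $H(X)\ge\log(|\mathcal C|Z)-n\Delta$. As $Z\log Z\ge-1$, it follows that
$$\mathbb E[Z\,H(X)]\ge n(1-\Delta)-o(n).$$
On the other hand, Lemma III.3, Lemma III.1(c) and (12) give
$$\mathbb E[Z\,H(X|\mathbf Y)]\le n\big(1-\Delta+2\epsilon-I(P)/L\big)^++o(n).$$
Subtracting,
$$\mathbb E[Z\,I(X;\mathbf Y)]\ge n\min\{1-\Delta,\;I(P)/L-2\epsilon\}-o(n).$$

By (5) and Lemma II.1, $I(X;\mathbf Y)\le n(C(F)+\epsilon)+o(n)$ for every pore. Also $\mathbb E[Z\,C(F)]\le\mathbb E\,C(F)+\mathbb E|Z-1|$. Hence
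$$\liminf_{\tau\to\infty}\mathbb E\,C(F)\ge\frac{\min\{I(P_0),\,L_0-D(P_0)\}-\delta_{L_0}}{L_0}-4\epsilon.$$
Let $\epsilon\to0$ and optimize over $P_0$. ∎

### B. Converse

The converse must hold for inputs chosen after the table has been seen. Such an input may revisit favorable $\tau$-mers, so its levels cannot be treated as independent. We will cut the strand at each revisit, and use the fact that a revisited $\tau$-mer costs the encoder about $\tau$ free bases.

We need a dual description of $\Psi_L$, which is proved in Appendix B.

**Lemma IV.1.** *Assume (11), and fix $L$.*

*(a) The function $I(P)$ is upper semicontinuous in total variation.*

*(b) Suppose that $\Psi_L<1$, and let $g=L\Psi_L+\epsilon$ with $\epsilon\in(0,1)$. There are $\lambda\in(0,1)$, a distribution $Q^*$ on words, and a function $\psi:\mathcal A^L\to(0,\infty]$ with $\int\psi\,d\mu^L\le1$, such that for all $a$,*
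$$(1-\lambda)\,D\big(V_L(\cdot|a)\,\|\,Q^*\big)=g+\lambda\big(\log\psi(a)-L\big).\tag{13}$$

**Proposition IV.2.** *For every $L$ and $\epsilon\in(0,1)$, we have $\Pr[C(F)>\Psi_L+2\epsilon]\to0$.*

*Proof.* Since $C(F)\le1$, we may assume that $\Psi_L<1$. Take $g,\lambda,Q^*,\psi$ from Lemma IV.1, and let $m=\tau^2$, $n=Lm$ and $p=\lfloor\sqrt\tau\rfloor$.

We first parse each strand, in a way that does not depend on the pore. Call a $\tau$-mer *periodic* if it has a period of at most $p$. There are at most $2q^p$ such $\tau$-mers. If $s_t=s_{t'}$ with $0<t'-t\le p$, then $s_t$ is periodic.

Divide $[n]$ into windows of $\tau$ consecutive times. In each window that has a periodic $\tau$-mer, call the times from the first such $\tau$-mer to the last *known*. The two end $\tau$-mers are less than $\tau$ apart, so they determine all the $\tau$-mers between them.

The remaining times form intervals. Cut each of these greedily, from the left, into maximal *phrases* with pairwise distinct $\tau$-mers. A phrase $[u,u']$ of length $\ell$ has the substring $(x_u,\dots,x_{u'+\tau-1})$, and is of one of three types.

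1. Time $u'+1$ is not known, and $s_{u'+1}=s_t$ for some $t\in[u,u']$. Then $\ell>p$. The substring is determined by $t$ and its first $\ell$ bases, by repeated copying. So it has at most $nq^\ell$ possible values.
2. Time $u'+1$ is known. Then $s_{u'+1}$ is periodic, and the substring has at most $2q^{\ell+p}$ possible values.
3. We have $u'=n$. The substring has at most $q^{\ell+\tau}$ possible values.

Write these counts as $q^{\ell+c_i}$ or less, where $c_1=\log n$, $c_2=p+1$ and $c_3=\tau$. There are at most $n/p$, $n/\tau$ and $1$ phrases of the three types, respectively.

Let $\Theta(x)$ list the known intervals, their end $\tau$-mers, and the phrase boundaries. It determines the types, and it takes at most
$$(1+4\tau^2q^{2p})^{n/\tau}(n+1)^{n/p}=q^{o(n)}$$
values. Call a block *inner* if it lies within a phrase. A block that is neither inner nor entirely known contains an endpoint of a phrase, so there are $O(n/p)$ such blocks.

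Now let $X$ be any input. We bound $I(X;\mathbf Y|\Theta)$ using a product reference distribution for the output. For an entirely known block we use its true output law, for an inner block $Q^*$, and for any other block $Q_0^{(L)}$. This gives
$$I(X;\mathbf Y|\Theta)\le\mathbb E_X\sum_{k\text{ inner}}D\big(V_L(\cdot|a_k(X))\,\|\,Q^*\big)+o(n).$$
We also have $I(X;\mathbf Y|\Theta)\le H(X|\Theta)$. Average these two bounds with weights $1-\lambda$ and $\lambda$, and use (13) and $H(\Theta)=o(n)$. Then
$$
\begin{aligned}
I(X;Y)&\le gm+\lambda\Big(H(X|\Theta)+\mathbb E_X\sum_{k\text{ inner}}\big(\log\psi(a_k(X))-L\big)\Big)+o(n)\\
&\le gm+\lambda\max_\vartheta\,\log\!\!\sum_{x:\,\Theta(x)=\vartheta}\;\prod_{k\text{ inner}}\psi(a_k(x))\,q^{-L}+o(n),
\end{aligned}\tag{14}
$$
where the second step is Jensen's inequality. The last expression does not depend on the input.

For an interval $[u,u']$ and a type $i$, let $S(u,u',i)$ be the sum, over all possible substrings of such a phrase, of the product of $\psi(a_k)q^{-L}$ over the blocks inside $[u,u']$. These blocks cover at least $\ell-2L$ times. The $\tau$-mers of a phrase are distinct, so (1) gives
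$$\mathbb E\,S(u,u',i)\le2q^{\ell+c_i}q^{-(\ell-2L)}=2q^{c_i+2L}.$$
By Markov's inequality and a union bound, with probability at least $1-6/n$ we have $S(u,u',i)\le n^3q^{c_i+2L}$ for all $u,u',i$.

Given $\Theta$, a strand is determined by the substrings of its phrases. So the sum in (14) is at most the product of the corresponding quantities $S$. On the event above, its logarithm is at most
$$\sum_{\text{phrases}}(3\log n+2L+c_i)=O\Big(\frac np\ln n+\frac n\tau\,p+\tau\Big)=o(n).$$
Hence $C(F)\le C_n(F)/n\le g/L+o(1)$ with probability tending to $1$. ∎

### C. Proof of Theorem IV.1

Proposition IV.2 gives $\Pr[C(F)>\Psi+\epsilon]\to0$ for every $\epsilon>0$. Proposition IV.1 gives
$$\liminf_{\tau\to\infty}\mathbb E\,C(F)\ge\sup_L\,(\Psi_L-\delta_L/L)\ge\Psi.$$
Since $0\le C(F)\le1$, these facts imply that $C(F)\to\Psi$ in probability, and also that $\Psi_L-\delta_L/L\le\Psi$.

For the uniform rate, fix $L$ and apply Proposition III.1 and Lemma III.1(c). They give
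$$\limsup_{\tau\to\infty}\mathbb E\,\big|R(F)-\min\{1,I(\mu^L)/L\}\big|=O(\delta_L/L).$$
Now let $L\to\infty$.

If $I_\mu\ge1$, then $P=\mu^L$ shows that $\Psi_L=1$ for every $L$. Conversely, suppose that $\Psi=1$. For each $L$ there are distributions $P_j$ with $D(P_j)\to0$ and $\liminf_jI(P_j)\ge L$. Pinsker's inequality and Lemma IV.1(a) give $I(\mu^L)\ge L$. Hence $I_\mu\ge1$. ∎

## V. A Look-Ahead Decoder for Uncoded Strands

An information rate close to $1$ does not by itself mean that an uncoded strand can be read. In this section we show that it can be, when $I_\mu>1$. The decoder is given $n$, the table, and the first $\tau-1$ bases, which play the role of a known adapter.

Suppose that $I_\mu>1$. Choose constants $L$ and $\epsilon>0$ such that
$$I(\mu^L)-\log(4\ell_0)\ge(1+2\epsilon)L,\qquad\ell_0:=1+\kappa L.\tag{15}$$
Define a probability distribution on lengths by
$$\pi(\ell)=\frac{\ell_0}{(\ell_0+\ell)(\ell_0+\ell+1)},\qquad\ell\ge0.$$
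The *score* of level blocks $a_1,\dots,a_k\in\mathcal A^L$ is
$$\max\prod_{i=1}^k\pi(|y_i|)\,\frac{v(y_i|a_i)}{Q(y_i)}.\tag{16}$$
The maximum is over all consecutive subwords $y_1,\dots,y_k$ of the read, starting anywhere. Here $Q$ is as in (3), and a ratio is taken to be $0$ if $Q(y_i)\in\{0,\infty\}$. The score can be computed by dynamic programming.

**Algorithm 1** (look-ahead depth $h=kL$). For $t=1,\dots,n-h+1$:

1. Extend the decoded bases $\hat x_1,\dots,\hat x_{t+\tau-2}$ by each of the $q^h$ continuations of length $h$.
2. For each continuation, look up its levels at times $t,\dots,t+h-1$. Accept it if their score is at least $q^{(1+\epsilon)h}$.
3. Set $\hat x_{t+\tau-1}$ to the first base of any accepted continuation. If there is none, declare failure.

**Theorem V.1.** *Fix $\mu$ and a read channel satisfying (11). Let $F$ be an i.i.d. pore, and let $X$ be uniform on $\mathcal X^{n+\tau-1}$, with its first $\tau-1$ bases known to the decoder. There is $c>0$ such that the following holds as $\tau,n\to\infty$ with $n\le q^{c\tau}$. Probabilities are over the pore, the strand and the read.*

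*(a) If $I_\mu>1$, then Algorithm 1 with a suitable $h=O(\ln n)$ recovers all but the last $h$ bases exactly, with probability $1-O(1/n)$. Its number of table look-ups, density evaluations and arithmetic operations is bounded by a fixed polynomial in $n$ and $|Y|$.*

*(b) If $I_\mu<1$, then for every decoder the probability of recovering all but the last $o(n)$ bases tends to $0$.*

*Proof.* For (a), assume that $h\le\tau/2$. Define the following error events, where continuations are taken from the true prefix:

- $\mathcal E_1$: some substring of length $\lceil\tau/2\rceil$ occurs twice in $X$.
- $\mathcal E_2$: at some step, a continuation with a wrong first base is accepted.
- $\mathcal E_3$: at some step, the true continuation is rejected.

If none of these occurs, the algorithm is correct by induction on $t$. We have $\Pr[\mathcal E_1]\le(n+\tau)^2q^{-\tau/2}$. Condition on a strand outside $\mathcal E_1$.

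The $\tau$-mer of a continuation at time $t+i$, where $0\le i<h$, begins with at least $\lceil\tau/2\rceil$ true bases. So these $h$ $\tau$-mers are distinct, and the one at time $t+i$ can equal a true $\tau$-mer only if it equals $s_{t+i}$. This is impossible when the first base of the continuation is wrong.

The levels of such a continuation are thus i.i.d. and independent of $Y$. Replace the maximum in (16) by a sum. Each ratio has mean at most $1$, and $\pi$ sums to $1$, so the conditional mean of the score is at most $|Y|+1$. Markov's inequality and a union bound give
$$\Pr[\mathcal E_2\mid\mathcal E_1^c]\le n(\kappa n+1)\,q^{-\epsilon h}.$$

For the true continuation, use the true subwords in (16). The logarithm of the score is then at least a sum of $k$ independent copies of $\Lambda+\log\pi(|y|)$. By Jensen's inequality, $\mathbb E[-\log\pi(|y|)]\le\log(4\ell_0)$. So by (15), each term has mean at least $(1+2\epsilon)L$. Moreover,
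$$\mathbb E\,q^{-(\Lambda+\log\pi(|y|))/4}\le\big(\mathbb E\,q^{-\Lambda/2}\big)^{1/2}\big(\mathbb E\,\pi(|y|)^{-1/2}\big)^{1/2}<\infty,$$
since $\pi(\ell)^{-1/2}$ grows linearly in $\ell$. The Chernoff bound gives $\Pr[\mathcal E_3\mid\mathcal E_1^c]\le nq^{-\epsilon'h}$ for a constant $\epsilon'>0$.

Let $h$ be the least multiple of $L$ with $h\ge3\log n/\min\{\epsilon,\epsilon'\}$. For small $c$ and large $\tau$, we have $h\le\tau/2$, and all three probabilities are $O(1/n)$. Also $q^h$ is polynomial in $n$. This proves (a).

For (b), choose $L$ and $\epsilon>0$ with $I(\mu^L)\le(1-2\epsilon)L$. Give the decoder the boundaries of the blocks of length $L$, where the last block may be shorter. Outside $\mathcal E_1$ the levels of $X$ are i.i.d. So by the law of large numbers, with probability tending to $1$,
$$\prod_kv(Y_k|a_k(X))\le q^{(1-\epsilon)n}\prod_kQ(Y_k).$$
Fix the pore and the known prefix. There are $q^n$ equally likely strands, and each decision is correct for at most $q^{o(n)}$ of them. Hence the probability that this inequality holds and the decision is correct is at most $q^{-n}q^{(1-\epsilon)n}q^{o(n)}\to0$. ∎

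## VI. Conclusion and Future Work

We studied noisy nanopore channels with long memory and a random table of levels. For general noise, we expressed the uniform rate through a renewal equation. For a fixed level distribution and fixed noise with bounded information per level, we found the limiting capacity and the exact condition for it to equal $1$. For i.i.d. pores, the same threshold separates the channels over which an uncoded random strand can be read from those over which it cannot.

Several questions remain. Measured pores have structure, and it would be valuable to find a checkable condition on a single table under which the same limits hold. When the noise varies with $\tau$, we have determined the uniform rate but not the capacity. Finally, for $I_\mu<1$ our results only place the ergodic-capacity of [10] asymptotically between $I_\mu$ and $\Psi$, since our shaped input need not be a Markov chain of $\tau$-mers.

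## Appendix A: Proof of Lemma III.1

*Part (a).* We have $\mathbb E[\Lambda^-]\le\mathbb E\log(1+q^{-\Lambda})\le\log2\le1$. If a maximizing family has $j$ intervals, then $M+j\tau\le\sum_k(L-\Lambda_k)^+$. The right side has mean at most $m(L+1)\le2n$.

*Part (b).* We first identify $M$ as an overflow. For any sequence $\xi$, write $M_i=M(\xi_1,\dots,\xi_i)$ and
$$O_i=\max_{0\le l\le i}\,(M_l-\tau+\xi_{l+1}+\dots+\xi_i).$$
Then $M_i=\max\{M_{i-1},O_{i-1}+\xi_i\}$ and $O_i=\max\{O_{i-1}+\xi_i,M_i-\tau\}$. So $b_i=O_i-M_i+\tau$ satisfies $b_0=0$ and
$$b_i=\min\{\tau,(b_{i-1}+\xi_i)^+\},\qquad M_i-M_{i-1}=(b_{i-1}+\xi_i-\tau)^+.\tag{17}$$

We next solve a continuous-time version. Let $E_1,E_2,\dots$ be independent exponential variables of mean $L$, independent of the $\Lambda_i$, and let $T_k=E_1+\dots+E_k$. Let $b(t)$ start at $0$, rise at unit speed while below $\tau$, and jump to $(b-\Lambda_k^+)^+$ at time $T_k$. By (17), the time that it spends at $\tau$ before $T_k$ equals $M(\xi'')$, where
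$$\xi''=(E_1,-\Lambda_1^+,\dots,E_k,-\Lambda_k^+).$$

Let $\phi(z)=\int_0^z\omega(u)\,du/\omega(\tau)$, so that $0\le\phi\le\tau$ on $[0,\tau]$. By (4), the generator of $b(t)$ maps $\phi$ to
$$\phi'(z)\mathbf 1\{z<\tau\}-\frac1L\int_0^z\Pr[\Lambda>u]\,\phi'(z-u)\,du=\frac1{\omega(\tau)}-\mathbf 1\{z=\tau\}.$$
Dynkin's formula at the stopping time $T_k$ gives
$$\big|\mathbb E\,M(\xi'')-kL/\omega(\tau)\big|\le\tau.\tag{18}$$

We now compare $\mathbb E\,M(\xi'')$ with $e_k:=\mathbb E\,M(L-\Lambda_1,\dots,L-\Lambda_k)$, in three steps.

1. Replacing each $\Lambda_i$ by $\Lambda_i^+$ changes $e_k$ by at most $k$, by (a).
2. Splitting the entries to form $\xi'=(L,-\Lambda_1^+,\dots,L,-\Lambda_k^+)$ cannot decrease $M$, and increases it by at most $kL^2/\tau$. Indeed, a maximizing family for $\xi'$ has at most $kL/\tau$ intervals. Each may be taken to start and end with an entry $L$, and we can delete its last entry.
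3. The sums of $\xi'$ and $\xi''$ over any interval differ by at most $2\max_{i\le k}|T_i-iL|$. Their maximizing families have at most $kL/\tau$ and $T_k/\tau$ intervals. By the Cauchy–Schwarz and Doob inequalities, $\mathbb E|M(\xi')-M(\xi'')|=O(L\sqrt k\cdot kL/\tau)$.

Finally, $e_k$ is superadditive. Since cutting an interval in two costs $\tau$, the sequence $e_k+\tau$ is subadditive. Hence there is $\Gamma$ with $kL\Gamma-\tau\le e_k\le kL\Gamma$ for all $k$. Together with (18) and the three comparisons, this gives
$$\Big|\Gamma-\frac1{\omega(\tau)}\Big|=O\Big(\frac\tau{kL}+\frac1L+\frac{L\sqrt k}\tau\Big).$$
Choose $k=\lceil(\tau/L)^{4/3}\rceil$, and note that $|\overline M/n-\Gamma|\le\tau/n\le1/\tau$.

*Part (c).* Put $\xi_k=L-\Lambda_k$. Choosing either no interval or all of $[m]$ gives $\overline M\ge(m\,\mathbb E\xi_1-\tau)^+$.

For the upper bound, divide $[m]$ into cells of a fixed length $\ell$. A cell that meets a chosen interval either lies inside it or contains one of its endpoints. Charge $\tau/2$ to each endpoint. Then
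$$M\le\sum_{\text{cells}}\Big[\Big(\sum_{k\in\text{cell}}\xi_k\Big)^++\Big(\sum_{k\in\text{cell}}\xi_k^+-\frac\tau2\Big)^+\Big].$$
For each cell, the mean of the second term tends to $0$ as $\tau\to\infty$. Hence $\limsup\overline M/m\le\mathbb E(\xi_1+\dots+\xi_\ell)^+/\ell$. By the law of large numbers in $L^1$, this tends to $(\mathbb E\xi_1)^+$ as $\ell\to\infty$. ∎

## Appendix B: Proof of Lemma IV.1

For a distribution $Q'$ on words, write $d_{Q'}(a)=D(V_L(\cdot|a)\|Q')$. Recall that $I(P)\le\int d_{Q'}\,dP$, with equality when $Q'$ is the output law $PV_L$.

*Part (a).* For $Q'=(1-t)PV_L+tQ_0^{(L)}$ with $t\in(0,1)$, we have
$$d_{Q'}\le LB+\log(1/t),\qquad\int d_{Q'}\,dP\le I(P)-\log(1-t).$$
Thus $I(P)$ is the infimum of $\int d_{Q'}\,dP$ over those $Q'$ for which $d_{Q'}$ is bounded. It is therefore concave and upper semicontinuous in total variation. On densities with respect to $\mu^L$, it is also upper semicontinuous in the weak topology of $L^1(\mu^L)$.

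*Part (b).* Consider the set of pairs $(u_1,u_2)$ such that $u_1\le I(P)$ and $u_2\le L-D(P)$ for some $P$. It is convex, and is disjoint from the quadrant $\{u_1,u_2>L\Psi_L\}$. A separating line gives $\lambda\in[0,1]$ such that
$$G(P):=(1-\lambda)I(P)+\lambda\big(L-D(P)\big)\le L\Psi_L$$
whenever $D(P)<\infty$. Taking $P=\mu^L$ shows that $\lambda<1$. If $\lambda=0$, replace it by $\epsilon/L$. In either case we now have $\lambda\in(0,1)$ and $G\le g$.

The sublevel sets of $D$ are convex, closed and uniformly integrable in $L^1(\mu^L)$. By the Dunford–Pettis theorem they are weakly compact. Since $I$ is bounded and weakly upper semicontinuous, $G$ has a maximizer $P^*$. Put $Q^*=P^*V_L$.

Let $D(P)<\infty$, and set $P_t=(1-t)P^*+tP$ and $Q_t=P_tV_L$. Then
$$I(P_t)\ge(1-t)I(P^*)+t\int d_{Q_t}\,dP,\qquad D(P_t)\le(1-t)D(P^*)+tD(P).$$
So the inequality $G(P_t)\le G(P^*)$ implies
$$(1-\lambda)\int d_{Q_t}\,dP+\lambda\big(L-D(P)\big)\le G(P^*)\le g.$$
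Let $t\to0$. By lower semicontinuity of divergence and Fatou's lemma, the same bound holds with $Q^*$ in place of $Q_t$.

Apply this bound to the distribution with density proportional to $q^{(1-\lambda)\min\{d_{Q^*},N\}/\lambda}$, and let $N\to\infty$. We obtain
$$\lambda\log\int q^{(1-\lambda)d_{Q^*}/\lambda}\,d\mu^L\le g-\lambda L.$$
Hence $\psi=q^{L+((1-\lambda)d_{Q^*}-g)/\lambda}$ has integral at most $1$, and it satisfies (13). ∎
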